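# Accelerating PANDA with Linear Time-Invariant Momentum: The Optimal Condition Number Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far fixed momentum can accelerate PANDA, a dual method for smooth strongly convex optimization over time-varying networks. We keep its averaging step and allow any linear time-invariant dual update, with unlimited memory. Suppose that every $B$ consecutive mixing matrices contract disagreement by a factor $\delta\in[1/2,1)$, and let $\chi=B/(1-\delta)$. For a large condition number $\kappa$, every such update needs $\Omega(\chi\kappa^{2/3})$ iterations per digit of accuracy in the worst case over all dimensions. Six agents with symmetric positive semi-definite mixing matrices suffice. An update with one momentum vector attains the bound. The extrapolated scheme proposed together with PANDA needs $\Omega(\chi\kappa)$ iterations per digit.

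## I. Introduction

When agents optimize jointly over unreliable links, their cost is largely set by the number of communication rounds and by what each round carries. We consider $n$ agents solving

$$\min_{\bar x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar x),\tag{1}$$

where $f_i$ is private to agent $i$, smooth and strongly convex, with condition number at most $\kappa$. The network changes over time, and $\chi$ measures how long it takes to mix.

Maros and Jaldén [1], [2] introduced PANDA, which combines dual ascent with the average tracking scheme of [3]. It sends one vector per round, where DIGing [4] sends two, and its published guarantee grows as $\kappa^{3/2}$. They observed a gain from Nesterov-type extrapolation in experiments and left its analysis open. Acceleration has since been obtained by other designs. Nesterov's method works on the dual if the graph changes rarely [5]. On graphs that stay connected, the dual method ADOM [6] uses error feedback and constant parameters to reach the order $\chi\sqrt\kappa$. Primal methods reach it too [7], [8], and it is optimal among all first-order decentralized methods [7]. To our knowledge, no lower bound with an exponent above $1/2$ was known for the family of momentum variants of PANDA. (The bound of [9] excludes acceleration only for the larger class of sector-bounded gradients.)

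In this paper we find the exact exponent. We retain PANDA's local minimization and tracking steps and let the dual update be any linear time-invariant filter. For large $\kappa$ and a contraction factor $\delta\ge1/2$, the best worst-case order over all dimensions is $\Theta(\chi\kappa^{2/3})$. The tracking scheme therefore permits acceleration, but with fixed coefficients it loses a factor $\kappa^{1/6}$ against ADOM. For graphs that are connected at every step, we also obtain the sharp order for every $\delta\in(0,1)$.

The closest lower bounds concern centralized methods. Goujaud, Taylor and Dieuleveut [10] rule out acceleration of the heavy-ball method by constructing cycles. Vasin and Gasnikov [11] obtain exponents above $1/2$ under errors proportional to the gradient. Their bound does not apply here, since the tracking error is driven by gradient increments and must be produced by mixing matrices.

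Our proof uses the multipliers of O'Shea, Zames and Falb, brought to optimization in [12]. The idea that the absence of a multiplier yields a bad nonlinearity in high dimension is due to Kharitenko and Scherer [13]. We also use convex interpolation [14], the gain margin argument of [15], a mean-square stability argument in the style of [16], and Wiener–Hopf factorization [17]. The new ingredients are a six-agent network that constrains the multiplier, and a cubic inequality that turns this constraint into a rate.

Section II defines the methods and Section III states the results. Section IV derives the main lower bound from four relations, and Section V concludes. The Appendix proves the four relations and the remaining theorems.

## II. Algorithms and Intuition

Let $f(x)=\sum_if_i(x_i)$ on $\mathbb R^{np}$, let $f^*$ be its conjugate, and let $J=\frac1n\mathbf 1\mathbf 1^T$. An $n\times n$ matrix acts on $\mathbb R^{np}$ through its Kronecker product with $I_p$. The dual of (1) is to minimize $f^*$ over $\mathcal Y=\{y:Jy=0\}$. We denote its solution by $y^\star$. Then $x^\star=\nabla f^*(y^\star)$ consists of $n$ copies of the solution of (1).

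Starting from $x(0)=z(0)=0$ and $y(0)\in\mathcal Y$, PANDA performs

$$\begin{aligned}x(k+1)&=\nabla f^*(y(k)),\\ z(k+1)&=W(k)z(k)+x(k+1)-x(k),\\ y(k+1)&=y(k)-c\,(x(k+1)-z(k+1)).\end{aligned}$$

We write $x_k,z_k,W_k$ for $x(k+1),z(k+1),W(k+1)$, and we put $y_k=y(k)$ and $v_k=x_k-z_k$. The first two lines become

$$x_k=\nabla f^*(y_k),\qquad z_k=x_k-v_k,\qquad v_{k+1}=v_k+(I-W_k)z_k,\qquad v_0=0.\tag{2}$$

The vector $v_k$ lies in $\mathcal Y$ and estimates the projected dual gradient. A *stationary rule* is any real sequence $(c_j)_{j\ge0}$, used to replace the third line by

$$y_k=y_0-\sum_{j=1}^kc_{k-j}v_j.\tag{3}$$

Every such rule keeps $y_k\in\mathcal Y$ and exchanges only $z_k$. The class contains heavy-ball and Nesterov momentum with constant parameters, and their versions with any number of momentum vectors. The extrapolated scheme of [1, Sec. V], written in terms of its extrapolated point, is

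$$c_0=0,\qquad c_1=(1+\eta)c,\qquad c_j=c\quad(j\ge2),\tag{4}$$

and PANDA is the case $\eta=0$.

The obstacle to acceleration can be described informally. Suppose that $z_k$ oscillates and that the weights oscillate at the same frequency. The product $W_kz_k$ then has a slowly varying part, which biases the gradient estimate. At unit distance from $y^\star$ the gradient may be of order $1/\kappa$, so a very small oscillation can cancel it. A non-quadratic objective can in turn sustain the oscillation with energy released by the slow descent. The rule has to damp this loop, and damping limits its momentum.

Algorithm 1 is a stationary rule that balances the two effects. It has the usual two-sequence form of accelerated methods, with a weaker coupling $\gamma$.

> **Algorithm 1.** Choose $\alpha,\gamma,m>0$, $q_0=y_0\in\mathcal Y$ and $v_0=0$. Let $\mu$ be the strong convexity constant. For $k=0,1,\dots$ the agents:
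>
> 1. compute $x_k=\nabla f^*(y_k)$ and $z_k=x_k-v_k$ locally;
> 2. exchange $z_k$ and form $v_{k+1}=x_k-W_kz_k$;
> 3. set $y_{k+1}=y_k+\gamma(q_k-y_k)-\alpha\mu\,v_{k+1}$;
> 4. set $q_{k+1}=q_k-\gamma(q_k-y_k)-(\gamma\mu/m)\,v_{k+1}$.

## III. Convergence Rates

We work under the assumptions of [1], [4].

**Assumption 1 (Mixing matrices).** Each $W_k$ is nonnegative and doubly stochastic, and its off-diagonal entries vanish outside the current edge set. For a given integer $B\ge1$ and a given $\delta\in(0,1)$,
$$\|W_{k+B-1}\cdots W_k-J\|_2\le\delta\qquad\text{for all }k\ge0.$$

**Assumption 2 (Objectives).** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $\chi=B/(1-\delta)$ and $\kappa=L/\mu$, which is the reciprocal of the $\kappa$ in [1]. A rule *has rate* $\lambda\in(0,1)$ on a set of instances if $\|x_k-x^\star\|=O(\lambda^k)$ on each of them, for every $y_0\in\mathcal Y$. The constant may depend on the instance and on $y_0$. Since $\nabla f^*$ is bi-Lipschitz, this is equivalent to $\|y_k-y^\star\|=O(\lambda^k)$. We measure the number of iterations per digit by $1/(1-\lambda)$.

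Let $\mathcal I_6$ be the set of instances that satisfy both assumptions and have $n=6$, any finite $p$, and symmetric positive semi-definite $W_k$. A rule may be tuned to $\mu,L,B,\delta$ and $n$, but not to $p$.

**Theorem 1 (Lower bound for all stationary rules).** There are absolute constants $K$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\bar\delta=\delta^{1/B}$. If a stationary rule has rate $\lambda$ on $\mathcal I_6$, then

$$\frac1{1-\lambda}\ \ge\ \frac1K\left(\sqrt\kappa+\frac{(\bar\delta\kappa)^{2/3}}{1-\bar\delta}\right).\tag{5}$$

**Theorem 2 (The extrapolated scheme does not accelerate).** In the setting of Theorem 1, if the rule is (4) with any $c>0$ and $\eta\ge0$, then
$$\frac1{1-\lambda}\ge\frac{\kappa}{K(1-\bar\delta)}.$$

**Theorem 3 (Matching rule).** Choose
$$m=\min\Big\{\frac1\kappa,\frac1{512}\Big\},\qquad\alpha=\frac1{8\chi},\qquad\gamma=\frac\alpha2\min\Big\{m^{1/2},\Big(\frac{m\chi}{\chi-1}\Big)^{2/3}\Big\}.$$
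Then Algorithm 1 has rate $1-\gamma/8$ on all instances satisfying Assumptions 1 and 2, for all $n$ and $p$.

For $\delta\ge1/2$ we have $\bar\delta\ge1/2$ and $1-\bar\delta\le B^{-1}\ln(1/\delta)\le2/\chi$. For $B=1$ we have $(\chi-1)/\chi=\delta$. Hence, for $\kappa\ge\kappa_0$, the best value of $1/(1-\lambda)$ over stationary rules is

$$\Theta\big(\chi\kappa^{2/3}\big)\quad\text{if }\delta\ge\tfrac12,\qquad\qquad\Theta\Big(\sqrt\kappa+\frac{(\delta\kappa)^{2/3}}{1-\delta}\Big)\quad\text{if }B=1.$$

In particular, for $B=1$ the order $\sqrt\kappa$ is attainable exactly when $\delta=O(\kappa^{-1/4})$.

The hard instances keep all links present and vary only their weights. The bound thus comes from the tracking recursion and not from the time that information needs to cross the network.

## IV. Proof Structure

We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants. By scaling we take $\mu=1$, and we put $m=1/\kappa\le1/16$. The $f_i^*$ then range over all $m$-strongly convex functions with 1-Lipschitz gradient.

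Every sequence of symmetric doubly stochastic matrices with spectrum in $[0,\bar\delta]$ on $\mathbf 1^\perp$ satisfies Assumption 1. For Theorems 1 and 2 we may therefore take $B=1$ and write $\delta$ for $\bar\delta$.

Fix a rule with rate $\lambda$ on $\mathcal I_6$, and suppose for now that

$$\lambda\ge(1+\delta)/2.\tag{6}$$

Define
$$\omega=\frac\delta{2-\delta},\qquad a=1-\omega=(1+\omega)(1-\delta),\qquad r=\sqrt\lambda,\qquad R=\frac1r.$$
Condition (6) implies

$$\omega\le\delta<\lambda,\qquad R^2\le2,\qquad 1-r\le R-1\le a/2,\qquad1-\omega R\ge a/2.\tag{7}$$

We identify a sequence with its generating series in $\zeta$, so that products are convolutions. With $C=\sum_jc_j\zeta^j$, define the formal power series

$$G=\frac{a\zeta C}{1-\omega\zeta},\quad S=\frac1{1+G},\quad P=\frac S{1-\omega\zeta},\quad\Psi=(1-\zeta)P,\quad Q=m+(1-m)S.$$

The Appendix establishes the following relations.

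**(A1)** The series $S,P,\Psi,Q$ converge for $|\zeta|<R^2$, and there $Q$ takes no value in $(-\infty,0]$. Moreover $Q(0)=1$, $Q(1)=m$ and $Q(R)\le4m$. Finally $1-\lambda\le2\sqrt m$, and this last bound does not require (6).

**(A2)** There are $t\in[0,r]$ and $\theta\in[-\pi,\pi]$ such that, with $\zeta_1=Re^{\mathrm i\theta}$,
$$1-t\asymp a,\qquad|\theta|\lesssim a,\qquad Q(Rt)\ge\tfrac12,\qquad|(1-\zeta_1)\Psi(\zeta_1)|\ge a.$$

Call $M(\xi)=1-\sum_{\tau\in\mathbb Z\setminus\{0\}}\beta_\tau\xi^\tau$ a *multiplier* if $\beta_\tau\ge0$, $\sum\beta_\tau r^\tau\le1$, $\sum\beta_\tau r^{-\tau}\le1$, and
$$\operatorname{Re}\,[M(\xi)Q(R\xi)]\ge0\qquad\text{for }|\xi|=1.$$

**(A3)** Unless $\delta$ lies in a countable set determined by the rule, some multiplier satisfies
$$M(1)\lesssim\frac m{\delta^2}\,|M(e^{\mathrm i\theta})|.$$

**(A4)** Every multiplier satisfies $M(e^{\mathrm i\theta})\ne0$ and
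$$\Big(\frac{1-r}a\Big)^3|M(e^{\mathrm i\theta})|\lesssim m\,M(1).$$

Relation (A1) comes from static networks, and (A2) says that the rule cannot react faster than the network mixes. Relation (A3) expresses the need for damping described in Section II, and (A4) gives its cost.

*Proof of Theorem 1.* Together, (A3) and (A4) give $((1-r)/a)^3\lesssim m^2/\delta^2$. Since $1-\lambda\le2(1-r)$ and $a\le2(1-\delta)$,

$$1-\lambda\lesssim(1-\delta)(\delta\kappa)^{-2/3}.\tag{8}$$

Both the rate and (6) persist when $\delta$ is decreased. Hence (8) extends to the exceptional values of $\delta$ by taking limits.

If (6) fails, the rule also has rate $(1+\delta)/2$, and (8) applied to that rate gives $\delta\kappa\lesssim1$. For large $\kappa_0$ this forces $\delta\le1/2$, so the second term of (5) is bounded by an absolute constant. In both cases the first term of (5) follows from (A1). ∎

## V. Conclusions and Further Work

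With PANDA's tracking step and a linear time-invariant dual update, the optimal dimension-free order is $\chi\kappa^{2/3}$ for $\delta\ge1/2$ and large $\kappa$. One momentum vector attains it, and more memory improves only the constant.

The lower bound does not cover coefficients that vary with time or methods that exchange a different signal. Its objectives are obtained by interpolation, in a dimension that depends on the rule. We leave open the optimal order in fixed dimension, for a prescribed weight rule such as Metropolis weights, and for $B\ge2$ with small $\delta$.

## Appendix

We use two classical facts about a function $F$ that is analytic in the unit disc, has $\operatorname{Re}F\ge0$, and is positive on $[0,1)$. By Harnack's inequality, for $0\le s\le s'<1$,

$$\max\Big\{\frac{F(s)}{F(s')},\frac{F(s')}{F(s)}\Big\}\le\frac{(1+s')(1-s)}{(1-s')(1+s)}.\tag{9}$$

By Carathéodory's lemma, if $F(0)=1$ then all Taylor coefficients of $F$ have modulus at most 2.

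### Proof of (A1)

Take $p=1$ and $f_i^*(y)=hy^2/2$ with $h\in[m,1]$. Let $W_k=(1-a_k)I+a_kJ$ with $a_k\in[1-\delta,1]$. All iterates are multiples of the initial dual vector, which we take nonzero. Their coefficients obey

$$z_k=hy_k-v_k,\qquad v_{k+1}=v_k+a_kz_k,\qquad v_0=0,\qquad y=\frac1{1-\zeta}-Cv,\tag{10}$$

and $y_k=O(\lambda^k)$ by hypothesis.

For $a_k\equiv a$, solving (10) gives $(1-\zeta)y=S_h:=1/(1+hG)$. Thus $S_h$ is analytic for $|\zeta|<1/\lambda=R^2$, with $S_h(0)=1$ and $S_h(1)=0$. Taking $h=1$ gives the analyticity of $S$ and $Q$ and the values $Q(0)$ and $Q(1)$. The analyticity of $P$ and $\Psi$ follows from $\omega<\lambda$, which is the only use of (6) in this proof.

The series $S/S_h=h+(1-h)S$ has the analytic reciprocal $(1-(1-h)S_h)/h$, so it has no zeros in the disc. For $h=s+(1-s)m$ it equals $s+(1-s)Q$. Letting $s$ range over $[0,1)$ shows that $Q$ omits $(-\infty,0]$.

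We may therefore apply (9) to $F(\xi)=\sqrt{Q(R^2\xi)}$. The points $0$ and $\lambda$ give $m^{-1/2}\le2/(1-\lambda)$. The points $r^2$ and $r$ give $\sqrt{Q(R)/m}\le(1+r)^2/(1+r^2)\le2$. ∎

### Proof of (A2)

If $a\ge1/32$, take $t=0$. The function $(1-\zeta)\Psi$ equals 1 at the origin, so the maximum principle supplies $\theta$.

Now let $a<1/32$, and write $\Psi=1+\sum_{j\ge1}\psi_j\zeta^j$. We first show that

$$\sum_{j\ge1}\psi_j^2R^{2j}\le4a.\tag{11}$$

Consider (10) with $h=1$. Then $z_{k+1}=(1-a_k)z_k+y_{k+1}-y_k$. Since $1-a_k\le\delta<\lambda$, we have $z_k=O(\lambda^k)$ for every sequence $(a_k)$. Also, $z_k$ is a polynomial in $a_0,\dots,a_{k-1}$ with constant term 1.

The closed sets $\{(a_k):\sup_k\lambda^{-k}|z_k|\le T\}$, $T\in\mathbb N$, cover the compact space $[1-\delta,1]^{\mathbb N}$. By Baire's theorem, one of them contains every sequence whose first $N$ terms lie in some nonempty open set. Fix such a prefix with $z_N\ne0$.

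Draw the remaining $a_k$ independently from $\{1-\delta,1\}$ with mean $a$, and put $e_k=(a_k/a-1)z_k$. For $k\ge N$ the $e_k$ are martingale differences with
$$\mathbb Ee_k^2=\sigma\,\mathbb Ez_k^2,\qquad\sigma=\frac{\omega^2}{a(1+\omega)}\ge\frac1{4a}.$$
We have $(1-\zeta)v=a\zeta(z+e)$ and $1/\Psi=1+a\zeta(1+C)/(1-\zeta)$, so (10) gives $z=P+(\Psi-1)e$. Consequently
$$\mathbb Ez_k^2\ge\sigma\sum_{N\le j<k}\psi_{k-j}^2\,\mathbb Ez_j^2.$$
The sum $\sum_{k\ge N}R^{2k}\mathbb Ez_k^2$ is positive, and it is finite because $|z_k|\le T\lambda^k$ and $R\lambda<1$. Multiplying the last display by $R^{2k}$ and summing proves (11).

Take $t=1-16a$, which lies in $(1/2,r)$. Cauchy–Schwarz gives $|\Psi(Rt)-1|^2\le4a/(1-t)=1/4$. Since $Rt<1$,

$$S(Rt)\ge\Psi(Rt)\ge1/2,\tag{12}$$

and hence $Q(Rt)\ge1/2$.

By Parseval's identity, $\int_{-\pi}^\pi|\Psi(Re^{\mathrm i\theta})-1|^2d\theta\le8\pi a$. The set $16\pi a\le|\theta|\le32\pi a$ has length $32\pi a$, so it contains a point with $|\Psi(\zeta_1)|\ge1/2$. There $|1-\zeta_1|\ge2|\theta|/\pi\ge32a$. ∎

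### Proof of (A3)

*Step 1: the network.* For $j=0,1,2$ let
$$T_j=\begin{pmatrix}0&e^{2\pi\mathrm ij/3}\\e^{-2\pi\mathrm ij/3}&0\end{pmatrix}.$$
These involutions generate a group of six unitary matrices, which we use as labels for the agents. Let $\mathbf T_j$ be the symmetric $6\times6$ permutation matrix that pairs agent $A$ with agent $AT_j$. With $\epsilon=\omega/16$, set
$$\mathbf X_k=\frac23\sum_{j=0}^2\cos\Big(\theta k-\frac{2\pi j}3\Big)\mathbf T_j,\qquad W_k=I+aJ-a(I-\epsilon\mathbf X_k)^{-1}.$$

We have $\mathbf X_k\mathbf 1=0$ and $\|\epsilon\mathbf X_k\|\le\omega/8$. Thus $W_k$ is symmetric and $W_k\mathbf 1=\mathbf 1$. It differs from $\omega I+aJ$ by at most $a/7$ in norm, so its entries are positive. Its eigenvalues on $\mathbf 1^\perp$ lie between $1-a/(1-\omega)=0$ and $1-a/(1+\omega)=\delta$. The sequence is therefore admissible.

Write $\mathbb R^p=\mathbb C^2\oplus\mathbb R^{p-4}$, using the real part of the Hermitian product on complex coordinates. The maps $O_A=A\oplus(\det A)I$ form an orthogonal representation with $\sum_AO_A=0$. Let $g$ be $m$-strongly convex, with 1-Lipschitz gradient and $\nabla g(0)=0$. Give agent $A$ the function $f_A^*=g\circ O_A^{-1}$ and the initial value $O_Ay_0$. This is an instance in $\mathcal I_6$ with $x^\star=y^\star=0$, started in $\mathcal Y$.

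On vectors of the form $(O_Az)_A$, the matrix $J$ acts as zero and $\mathbf T_j$ acts as $z\mapsto O_{T_j}z$. Hence $\mathbf X_k$ acts as
$$X_k=\begin{pmatrix}0&e^{\mathrm i\theta k}\\e^{-\mathrm i\theta k}&0\end{pmatrix}\oplus0.$$
All iterates keep this form. They are determined by $x_k=\nabla g(y_k)$ and by the following linear equations in $\mathbb R^p$:

$$z_k=x_k-v_k,\quad v_{k+1}=v_k+a(I-\epsilon X_k)^{-1}z_k,\quad v_0=0,\quad y=\frac{y_0}{1-\zeta}-Cv.\tag{13}$$

*Step 2: slow solutions of the linear equations.* For any sequence $s$, put $e_k=\epsilon X_k(\Psi s)_k$ and
$$v=a\zeta Ps,\qquad z=\Psi s-e,\qquad x=Ss-e,\qquad y=(S-1)s.$$
These sequences solve (13) with $y_0=0$, because $a\zeta P+\Psi=S$ and $a\zeta CP=1-S$. The variables $u=x-my$ and $w=y-x$ are then
$$u=Qs-e,\qquad w=e-s.$$

Since the rule converges, $C\ne0$. Let $\ell$ be the lowest power that occurs in $\zeta C$. Use finitely many complex coordinates $l=0,1,2,\dots$, the first two being the block $\mathbb C^2$. Let $\zeta_l=Re^{\mathrm i\theta_l}$, where $\theta_0=0$, $\theta_1=\theta$, and the other frequencies are arbitrary. Set $s_k=0$ for $k<\ell$ and $s_k=(\hat s_l\zeta_l^{-k})_l$ for $k\ge\ell$. The amplitudes $\hat s_l$ with $l\ge2$ are arbitrary, while $(\hat s_0,\hat s_1)$ is any nonnegative multiple of

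$$\Big(\frac\epsilon{8m},\ \frac1{\Psi(\zeta_1)}\Big).\tag{14}$$

Then $u_k=w_k=0$ for $k<\ell$. By (A1),
$$u_k=(\hat u_l\zeta_l^{-k})_l+o(r^k),\qquad w_k=(\hat w_l\zeta_l^{-k})_l+o(r^k),$$
where $\hat u_l=Q(\zeta_l)\hat s_l-\hat e_l$, $\hat w_l=\hat e_l-\hat s_l$, and
$$\hat e_0=\epsilon\Psi(\zeta_1)\hat s_1,\qquad\hat e_1=\epsilon\Psi(R)\hat s_0,\qquad\hat e_l=0\quad(l\ge2).$$

For a real parameter $\hat\phi$, let $\phi_k=\hat\phi r^{2k}$ for $k\ge\ell$ and $\phi_k=0$ otherwise. Define
$$\Delta_{jk}=\phi_k-\phi_j-\langle u_j,w_k-w_j\rangle,\qquad\Phi(\tau)=\sum_l\operatorname{Re}\big(\hat u_l\overline{\hat w_l}\,e^{\mathrm i\theta_l\tau}\big).$$
As $\min(j,k)\to\infty$,

$$\Delta_{jk}=r^{2\min(j,k)}\big(D(k-j)+o(1)\big),\quad D(\tau)=r^{|\tau|}\big[\hat\phi r^\tau+(\Phi(0)-\hat\phi)r^{-\tau}-\Phi(\tau)\big].\tag{15}$$

The function $D$ is continuous on the compact set $\mathcal Z=(\mathbb Z\setminus\{0\})\cup\{\pm\infty\}$, with $D(-\infty)=\hat\phi$ and $D(+\infty)=\Phi(0)-\hat\phi$. The functions obtained in this way form a convex cone. Indeed, to add two of them, concatenate their coordinates $l\ge2$, add their parameters $\hat\phi$, and add the squares of their multiples of (14).

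*Step 3: no such $D$ is positive on all of $\mathcal Z$.* Suppose that one is. By (15), there is $N$ such that $\Delta_{jk}\ge0$ whenever $j,k\ge N$. Also $\Delta_{jk}=0$ if $j=k$ or $j,k<\ell$. The remaining $\Delta_{jk}$ are bounded, and we repair them with one more real coordinate.

Let $\tilde y=S_h/(1-\zeta)$ be the solution of (10) with $a_k\equiv a$. Each $\tilde y_k$ is a polynomial in $h$ of the form $1-ah\,d_k(\omega)+O(h^2)$, where $d_k$ is the $k$th coefficient of $\zeta C/((1-\zeta)(1-\omega\zeta))$. Now $d_k=0$ for $k<\ell$, and for $k\ge\ell$ it is a nonzero polynomial in $\omega$ of degree exactly $k-\ell$. Outside a countable set of values of $\delta$, we therefore have $d_j\ne d_k$ whenever $j\ne k$ and $\max(j,k)\ge\ell$.

For such $\delta$, choose $h\in(m,1)$ so that $\tilde y_j\ne\tilde y_k$ for all these pairs and no $\tilde y_k$ vanishes. This excludes only countably many $h$. Since $\tilde y_k\to0$, the differences $|\tilde y_j-\tilde y_k|$ are bounded away from zero over those pairs with $\min(j,k)<N$.

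Append $T$ times this solution as a new coordinate. Equations (13) still hold, now with $y_0\ne0$. Add $\frac12T^2(h-m)(1-h)\tilde y_k^2$ to $\phi_k$. Then $\Delta_{jk}$ increases by $\frac12T^2(h-m)(1-h)(\tilde y_k-\tilde y_j)^2$. For large $T$, all $\Delta_{jk}$ are nonnegative.

We now interpolate as in [14]. The finite convex function $\phi(w)=\sup_j\{\phi_j+\langle u_j,w-w_j\rangle\}$ satisfies $u_k\in\partial\phi(w_k)$. Its Moreau envelope $\bar\phi(y)=\min_w\{\phi(w)+\frac12\|y-w\|^2\}$ is convex, has a 1-Lipschitz gradient, and satisfies $\nabla\bar\phi(u_k+w_k)=u_k$. Since $u_k+w_k=(1-m)y_k$, the function
$$g(y)=\frac m2\|y\|^2+\frac{\bar\phi((1-m)y)}{1-m}$$
has $\nabla g(y_k)=x_k$ for all $k$. It is $m$-strongly convex with 1-Lipschitz gradient, and $\nabla g(0)=0$ because $x_k,y_k\to0$.

By Step 1, our sequences are the run of the rule on an instance in $\mathcal I_6$. However,
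$$(1-m)^2\|y_k\|^2\ge4\langle u_k,w_k\rangle\ge(4\Phi(0)+o(1))\,r^{2k},$$
and $\Phi(0)=D(-\infty)+D(+\infty)>0$. This contradicts the rate $\lambda<r$.

*Step 4: separation.* The cone is disjoint from the open cone of positive continuous functions on $\mathcal Z$. By the Hahn–Banach and Riesz theorems, there are summable weights $\nu_\tau\ge0$ on $\mathcal Z$, not all zero, such that $\sum\nu_\tau D(\tau)\le0$ on the cone. Put $\beta_\tau=\nu_\tau r^{|\tau|}$ for finite $\tau$. Since $\hat\phi$ is free, its coefficient must vanish:
$$\nu_{-\infty}+\sum\beta_\tau r^\tau=\nu_{+\infty}+\sum\beta_\tau r^{-\tau}.$$
This common value is positive, and we scale it to 1. With $M=1-\sum\beta_\tau\xi^\tau$, the separating inequality becomes

$$\sum_l\operatorname{Re}\big[M(e^{\mathrm i\theta_l})\,\hat u_l\overline{\hat w_l}\big]\le0.\tag{16}$$

If $\hat s_2=1$ is the only nonzero amplitude, then $\hat u_2\overline{\hat w_2}=-Q(\zeta_2)$. As $\theta_2$ is arbitrary, $M$ is a multiplier.

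*Step 5: the coupled pair.* Now let (14) be the only nonzero amplitudes. Then $\hat e_0=\epsilon$. From $Q(R)\le4m$ and $m\le1/16$ we get
$$\hat u_0\le-\frac\epsilon2,\qquad\hat w_0\le-\frac\epsilon{16m},\qquad\hat u_0\hat w_0\ge\frac{\epsilon^2}{32m}\gtrsim\frac{\delta^2}m.$$

Let $b=|1-\zeta_1|/a$. By (7) and (A2), $b\lesssim1$ and $|\hat s_1|\le b$. Since $|S(R)|=|Q(R)-m|/(1-m)\le4m$,
$$|\hat e_1|\le\frac{R-1}{1-\omega R}\cdot\frac{4m}{8m}\le\frac{R-1}a\le b.$$
Also $|S(\zeta_1)\hat s_1|=|1-\omega\zeta_1|/|1-\zeta_1|\le1+1/b$. Thus $|\hat w_1|\le2b$ and $|\hat u_1|\le2b+1+1/b$, so that $|\hat u_1\hat w_1|\lesssim1$. Inserting these bounds in (16) proves (A3). ∎

### Proof of (A4)

Let $H=1-M$. On $[r,R]$ it is either zero or strictly convex in $\log\xi$, and it is at most 1 at both ends. Hence $H<1$ on $(r,R)$, and
$$-\log M=\sum_{k\ge1}\frac{H^k}k=\sum_{j\in\mathbb Z}b_j\xi^j,\qquad b_j\ge0,$$
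converges for $r<|\xi|<R$. The functions $M_\pm(\xi)=\exp(-\sum_{j\ge1}b_{\pm j}\xi^j)$ are analytic and zero-free for $|\xi|<R$, and
$$M(\xi)=e^{-b_0}M_+(\xi)M_-(1/\xi).$$
In particular $M(e^{\mathrm i\theta})\ne0$.

We have $M_+=(1-H)\exp(\sum_{j\le0}b_j\xi^j)$. The exponential has nonnegative coefficients and no positive powers. Therefore $M_+=1-\sum_{j\ge1}\beta_j^+\xi^j$ with $\beta_j^+\ge0$, and the same holds for $M_-$ by symmetry. Both factors are thus positive and concave on $[0,R)$. Put $\rho=(1-r)/(1-t)$. Concavity on $[t,1]$ and on $[r,2-r]$ gives

$$M_-(r)\ge\rho M_-(t),\qquad M_\pm(1)\ge\tfrac12M_\pm(r).\tag{17}$$

Since $|\theta|\lesssim1-t$, we have $|1-e^{\mathrm ij\theta}|\lesssim\min\{1,j(1-t)\}\le2(1-t^j)$. Hence

$$|M_\pm(e^{\mathrm i\theta})|\lesssim M_\pm(1)+\sum_j\beta_j^\pm(1-t^j)=M_\pm(t).\tag{18}$$

Let $F(\xi)=Q(R\xi)M_+(\xi)/M_-(\xi)$, which is analytic for $|\xi|<R$. On the unit circle, $M(\xi)Q(R\xi)=e^{-b_0}|M_-(\xi)|^2F(\xi)$. So $\operatorname{Re}F\ge0$ on the circle, and therefore in the disc. By (9), $F(r)\ge\frac\rho2F(t)$. Using $Q(Rr)=m$, (17) and (A2),

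$$4m\,M_+(1)M_-(1)\ \ge\ F(r)M_-(r)^2\ \ge\ \frac{\rho^3}2F(t)M_-(t)^2\ \ge\ \frac{\rho^3}4M_+(t)M_-(t).$$

Multiply by $e^{-b_0}$, apply (18), and use $\rho\asymp(1-r)/a$. ∎

### Proof of Theorem 2

Assume (6) first. For the rule (4),
$$G=\frac{ac\,\zeta^2}{1-\omega\zeta}\Big(\frac1{1-\zeta}+\eta\Big).$$

We claim that $c\lesssim a$. If $a<1/32$, then (12) gives $G(\zeta)\le1$ at $\zeta=Rt$. There $\zeta\ge1/2$, $0<1-\zeta\le16a$ and $1-\omega\zeta\le17a$, which proves the claim. If $a\ge1/32$, the coefficient of $\zeta^2$ in $\sqrt Q$ is $-(1-m)(1+\eta)ac/2$. Carathéodory's lemma then gives $c\lesssim1\lesssim a$.

The function $1+mG$ is continuous on $(1,R]$ and tends to $-\infty$ as $\zeta\downarrow1$. It has no zero there, because $S_m$ is analytic. By (7),
$$1<-mG(R)\le\frac{macR^2}{(1-\omega R)(R-1)}\le\frac{4mc}{R-1}.$$
Therefore $1-\lambda\le2(R-1)\lesssim(1-\delta)/\kappa$. For large $\kappa_0$ this excludes the rate $(1+\delta)/2$, so (6) cannot fail. ∎

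### Proof of Theorem 3

Here $B$, $\delta$ and $m$ are as in the theorem. Scale so that $\mu=1$, and measure $y_k$ and $q_k$ from $y^\star$. On $\mathcal Y$, the function $g(y)=f^*(y^\star+y)-f^*(y^\star)$ is $m$-strongly convex with 1-Lipschitz gradient, and $\nabla g(y_k)=x_k^\perp:=(I-J)x_k$.

Put $\Gamma=\chi-1$, $b=\gamma^2/m$, $\Lambda=\alpha/(8b)$ and $\varrho=1-\gamma/4$. The choice of parameters gives

$$\gamma\ge4\alpha m,\quad\Lambda\ge4,\quad\gamma\Lambda\le\frac1{32},\quad\frac\gamma m\le\frac\Lambda{64\Gamma^2},\quad\alpha^2\le\frac1{64\Gamma^2}.\tag{19}$$

*Tracking error.* Let $\Delta_k=x_k^\perp-x_{k-1}^\perp$ with $x_{-1}^\perp=0$, and let $e_k=x_k^\perp-v_{k+1}$. By (2),
$$e_k=\sum_{j=1}^{k+1}W_k\cdots W_{k+1-j}\,\Delta_{k+1-j}.$$
A product of $j$ consecutive matrices has norm at most $\delta^{\lfloor j/B\rfloor}$ on $\mathcal Y$, and $\sum_{j\ge1}\delta^{\lfloor j/B\rfloor}=\Gamma$. Since $\varrho^B\ge1-(1-\delta)/4$,
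$$\sum_{j\ge1}\delta^{\lfloor j/B\rfloor}\varrho^{-j}\le\varrho^{-B}\Big(B-1+\frac{B\delta}{\varrho^B-\delta}\Big)\le2\Gamma.$$
Cauchy–Schwarz now gives, for every $N$,

$$\sum_{k<N}\varrho^{-k-1}\|e_k\|^2\le2\Gamma^2\sum_{k<N}\varrho^{-k}\|\Delta_k\|^2.\tag{20}$$

*One step.* Drop the index $k$ and mark the next iterate by $+$. Write
$$x=x_k^\perp,\quad\Delta=\Delta_{k+1},\quad d=v_{k+1}=x-e,\quad w=q-y,\quad s=y_+-y=\gamma w-\alpha d,$$
and let $Z=2m\|w\|+\|d\|$. Define
$$E=g(y)+\frac m2\|q\|^2,\qquad U=\frac\alpha2\|x\|^2-\gamma\langle x,w\rangle,\qquad V=E+\Lambda U.$$
We have $\Lambda\gamma|\langle x,w\rangle|\le\frac{\Lambda\alpha}2\|x\|^2+\frac m{16}\|w\|^2$ and $\frac m{16}\|w\|^2\le\frac14E$. Hence

$$\tfrac34E\le V\le\tfrac54E+\Lambda\alpha\|x\|^2.\tag{21}$$

Convexity gives $g(y_+)-g(y)\le\langle x+\Delta,s\rangle$, and cocoercivity gives $\langle\Delta,s\rangle\ge\|\Delta\|^2$. Since $q_+-q=-\frac\gamma m(mw+d)$,

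$$E_+-E\le\langle x,s\rangle-\gamma\langle q,mw+d\rangle+\frac b2Z^2+\Lambda\langle\Delta,s\rangle-(\Lambda-1)\|\Delta\|^2.\tag{22}$$

The first two terms on the right equal $-\gamma\langle x,y\rangle-\gamma m\langle q,w\rangle-\alpha\langle x,d\rangle+\gamma\langle q,e\rangle$. By $\langle x,y\rangle\ge g(y)+\frac m2\|y\|^2$ and polarization, this is at most
$$-\gamma E-\frac{\gamma m}2\|w\|^2-\frac\alpha2\big(\|x\|^2+\|d\|^2-\|e\|^2\big)+\gamma\langle q,e\rangle.$$
Using $\gamma\langle q,e\rangle\le\frac\gamma2E+\frac\gamma m\|e\|^2$ and $\gamma\ge4\alpha m$, we bound it further by

$$-\frac\gamma2E-\frac\alpha2\|x\|^2-\frac\alpha4Z^2+\frac{2\gamma}m\|e\|^2.\tag{23}$$

Next, direct expansion gives
$$U_+-U+\langle\Delta,s\rangle=\frac\alpha2\|\Delta\|^2+\alpha\langle\Delta,e\rangle+\langle x+\Delta,\,2bmw+(b-\alpha\gamma)d\rangle.$$
The last vector has norm at most $bZ$, and $\Lambda b=\alpha/8$. So $\Lambda$ times this expression is at most

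$$\Lambda\Big(\frac\alpha2+\frac18\Big)\|\Delta\|^2+2\alpha^2\Lambda\|e\|^2+\frac\alpha{16}\big(\|x\|^2+\|\Delta\|^2+2Z^2\big).\tag{24}$$

Combine (22)–(24). The coefficient of $Z^2$ is $b/2-\alpha/8\le0$, and (19) yields
$$V_+-V\le-\frac\gamma2E-\frac\alpha4\|x\|^2-\frac\Lambda4\|\Delta\|^2+\frac\Lambda{8\Gamma^2}\|e\|^2.$$
By (19) and (21), the first two terms on the right sum to at most $-\frac\gamma4V$. Thus
$$V_{k+1}\le\varrho V_k-\frac\Lambda4\|\Delta_{k+1}\|^2+\frac\Lambda{8\Gamma^2}\|e_k\|^2.$$

Multiply by $\varrho^{-k-1}$, sum over $k<N$, and apply (20). This gives $\varrho^{-N}V_N\le V_0+\frac\Lambda4\|\Delta_0\|^2$. By (21), $\|y_N\|^2=O(\varrho^N)$, and $\sqrt\varrho\le1-\gamma/8$. ∎
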